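# Storage Allocation in Bounded Degree Trees: Conditional Lower Bounds at and Above Ratio 2

Claude

*Autonomous unpublished manuscript*

**Abstract** In the storage allocation problem (SAP) each request is a path in a tree, with a demand and a weight. Accepted requests receive contiguous portions of a unit resource, and requests that share an edge receive disjoint portions. The accepted weight is to be maximized. Bar-Yehuda, Beder, Cohen and Rawitz obtained ratio $2+\varepsilon$ in randomized polynomial time for SAP in the line, and for the problem without contiguity in bounded degree trees. We ask whether the same ratio is attainable for SAP in bounded degree trees.

We give a deterministic $(2+\varepsilon)$-approximation algorithm that runs in quasi-polynomial time. Under the Small-Set Expansion Hypothesis (SSEH), we prove that ratio $2-\varepsilon$ is NP-hard in trees of maximum degree 3, even if all demands are below an arbitrarily small constant. Our main result is that polynomial time is strictly weaker. Under SSEH and a circuit form of the Parameterized Inapproximability Hypothesis, there is a constant $c>0$ such that no polynomial time algorithm achieves ratio $2+c$ in trees of maximum degree 3.

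**Keywords** Hardness of approximation · Storage allocation · Bounded degree trees · Quasi-polynomial time

## 1 Introduction

### 1.1 The Problem

An instance of the *storage allocation problem* (SAP) consists of a tree $T$ with $m$ edges and a set $J$ of $n$ requests. Request $j$ has a nonempty path $P_j$, viewed as a set of edges, a demand $d_j\in(0,1]$, and a weight $w(j)\ge0$. A *schedule* is a set $S\subseteq J$ together with an interval $[h(j),h(j)+d_j)\subseteq[0,1)$ for each $j\in S$. Requests whose paths share an edge must have disjoint intervals. We seek a schedule of maximum weight. The *bandwidth allocation problem* (BAP) has the same input, but requires only that the total demand on each edge be at most 1.

A request is *$\delta$-narrow* if $d_j\le\delta$, and *$\delta$-wide* otherwise. The same terms apply to an instance whose requests are all of one kind.

### 1.2 Related Work

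Bar-Yehuda, Beder, Cohen and Rawitz [2] gave randomized $(2+\varepsilon)$-approximation algorithms for BAP in bounded degree trees and for SAP in the line. Both algorithms solve the wide requests exactly, approximate the narrow requests within $1+\varepsilon$, and return the better solution. Their dynamic program for wide SAP instances works in all bounded degree trees. Their treatment of narrow SAP instances uses the boxing algorithm of Buchsbaum et al. [5], which is specific to the line. Narrow requests are therefore the only obstacle to a common extension of the two results.

Later work on SAP concentrated on the line. For non-uniform capacities, Bar-Yehuda, Beder and Rawitz [3] obtained ratio $9+\varepsilon$, and Mömke and Wiese [14] obtained $2+\varepsilon$. For uniform capacities, Mömke and Wiese [15] reached $63/32+\varepsilon$. Bermond and Moataz [4] studied the version in trees in which all requests must be packed and the height is minimized. We know of no published constant factor inapproximability result for SAP in bounded degree trees.

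For unsplittable flow in the line, which generalizes BAP in the line, the quasi-polynomial time approximation scheme of Bansal et al. [1] was eventually matched in polynomial time by Grandoni, Mömke and Wiese [9]. Under our hypotheses this cannot happen for SAP in bounded degree trees.

### 1.3 Our Results

We first show that the ratio of [2] is attainable in quasi-polynomial time. Here $N$ is the length of the input.

**Theorem 1** *For fixed $\Delta$ and $\varepsilon>0$, SAP in trees of maximum degree $\Delta$ has a deterministic $(2+\varepsilon)$-approximation algorithm with running time $N^{O(\log^4N)}$.*

The lower bounds use the Small-Set Expansion Hypothesis (SSEH) and the Parameterized Inapproximability Hypothesis (PIH). Both are stated in Sect. 2.3. We need PIH against circuits and for all large alphabet sizes, which is stronger than its usual uniform statement.

**Theorem 2** *Assume SSEH. For all $\varepsilon,\delta>0$, it is NP-hard to approximate SAP within $2-\varepsilon$ on $\delta$-narrow instances in trees of maximum degree 3.*

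Hence, under SSEH, the threshold for quasi-polynomial time is exactly 2, unless NP has quasi-polynomial time algorithms. In addition, the ratio $1+\varepsilon$ for narrow instances does not carry over to SAP in trees.

**Theorem 3** *Assume SSEH and the circuit form of PIH. There is a constant $c>0$ such that SAP in trees of maximum degree 3 has no polynomial time $(2+c)$-approximation algorithm. This includes randomized algorithms that succeed with probability $1/2$.*

Under these hypotheses, then, the two polynomial time results of [2] have no common extension. The constant $c$ is small, and we do not determine the best ratio in polynomial time.

Theorem 3 comes from three groups of requests that are hard to combine. Requests of constant demand and requests of demand $\Theta(1/k)$ together encode a constraint satisfaction problem with $k$ variables on each side. The values of the variables are communicated through the heights of the smaller requests. A third group, of much smaller demand, encodes a dense subgraph problem. In a yes-instance the third group avoids almost all copies of the first two. In a no-instance it competes with both of them at every height.

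## 2 Preliminaries

This section fixes notation and states the earlier results and the hypotheses that we use.

### 2.1 Definitions and Notation

We write $\mathrm{OPT}(I)$ for the optimum of an instance $I$, and $w(S)$ for the weight of a schedule. The *load* of an edge is the total demand of the scheduled requests that use it. A *layer* is a subinterval of $[0,1)$. In a *binary tree* every internal vertex has two children.

### 2.2 Narrow and Wide Instances

The first lemma is from [2, Sect. 4.1]. Its proof uses only that an edge carries at most $1/\delta$ requests, and that each height may be taken to be a sum of at most $1/\delta$ demands. Thus $\delta$ may depend on the input.

**Lemma 1** ([2]) *A $\delta$-wide SAP instance in a tree of maximum degree $\Delta$ can be solved optimally in time $N^{O(\Delta/\delta^2)}$.*

For narrow requests we use the rounding theorem of Shmoys and Tardos, in its maximization form (see [7]).

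**Lemma 2** ([18]) *Let $x_{jb}\ge0$ be a fractional assignment of requests to boxes, with $\sum_bx_{jb}\le1$ for each $j$ and $\sum_jd_jx_{jb}\le\beta$ for each $b$. In polynomial time one can assign to the boxes a set of requests of weight at least $\sum_{j,b}w(j)x_{jb}$, so that $j$ goes to $b$ only if $x_{jb}>0$, and each box receives total demand at most $\beta+\max_jd_j$.*

### 2.3 The Hypotheses

The *expansion* of a vertex set $X$ in a $\rho$-regular multigraph is the number of edges leaving $X$, divided by $\rho|X|$.

**SSEH** (Raghavendra and Steurer [17]) *For every $\eta>0$ there is $\mu>0$ for which it is NP-hard to distinguish regular multigraphs in which some set of $\mu|V|$ vertices has expansion at most $\eta$ from those in which every such set has expansion at least $1-\eta$.*

We use SSEH only through a consequence for dense subgraphs. An instance of $\mathrm{Dense}(C,R)$ consists of positive integers $t,q$ and a bipartite multigraph $G$ on a set $U$ of $Rt$ vertices, with both sides nonempty.

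- In a *yes-instance*, some $t$ vertices span at least $q$ edges.
- In a *no-instance*, every set of at most $Ct$ vertices spans at most $q/C$ edges.

**Lemma 3** *Assume SSEH. For every positive integer $C$ and every sufficiently large integer $R$, $\mathrm{Dense}(C,R)$ is NP-hard.*

A *CSP* is a simple graph with at least one edge, together with an alphabet of size $Q$ and a set of allowed pairs of values for each edge. The vertices are called variables and the edges constraints. A CSP is *$\xi$-far* if every assignment violates at least a $\xi$ fraction of the constraints.

**PIH** (circuit form) *There is $\xi_0>0$ such that for every $a$ there is $k_0$ with the following property. For all sufficiently large $Q$, no circuit of size $Q^a$ distinguishes satisfiable from $\xi_0$-far CSPs with $k_0$ variables and alphabet size $Q$.*

PIH was introduced by Lokshtanov et al. [12]. Guruswami et al. [10] derived its uniform version from the Exponential Time Hypothesis. We do not assume that hypothesis (see [13] on its standing), and we use PIH only as stated above.

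**Observation 1** *Assume PIH. For every $a$ and all sufficiently large $s$, satisfiability of formulas of length $s$ has no circuit of size $s^a$.*

*Proof* Let $Q=\lfloor s^{1/3}\rfloor$. For fixed $k_0$ and large $s$, a CSP with $k_0$ variables and alphabet size $Q$ can be written as a formula and padded to length $s\le Q^4$. A circuit of size $s^a$ would then decide such CSPs in size $Q^{4a+O(1)}$, and this exponent does not depend on $k_0$. ∎

A CSP is *$(D,k)$-regular* if its graph is bipartite and $D$-regular, with $k$ variables on each side.

**Lemma 4** *For every $\xi_0>0$ there are an integer $D\ge2$ and a rational $\xi\in(0,1]$ such that the following holds. A CSP with $k_0$ variables and alphabet size $Q$ can be transformed in polynomial time into a $(D,k)$-regular CSP with alphabet size $Q^2$, where $k\ge4/\xi$ and $k$ is bounded in terms of $k_0$ and $\xi_0$. Satisfiable instances remain satisfiable, and $\xi_0$-far instances become $\xi$-far.*

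Lemmas 3 and 4 follow by standard arguments, which are given in the Appendix.

## 3 A Quasi-Polynomial Time Algorithm

In this section we prove Theorem 1. We approximate the requests of demand $O(1/\log^2m)$ within $1+\varepsilon$ in polynomial time, and apply Lemma 1 to the rest. The algorithm groups small requests into boxes, an idea taken from [5]. It then colors the boxes according to a fractional path coloring, a relaxation familiar from wavelength assignment [6].

### 3.1 A Linear Program

The *type* $\tau_v(j)$ of request $j$ at vertex $v$ is the set of edges of $P_j$ incident on $v$. There are at most $\Delta^2$ nonempty types at $v$. A *pattern* at $v$ is a set of pairwise disjoint nonempty types. Consider the following program, in which $M$ ranges over the patterns at $v$.

$$
\begin{aligned}
\text{(LP-SAP)}\qquad\max\ &\sum_jw(j)x_j\\
\text{s.t. }&\sum_{j:\tau_v(j)=\tau}d_jx_j\le\sum_{M\ni\tau}y_{v,M}&&\text{for all }v\text{ and }\tau\ne\emptyset,\\
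&\sum_My_{v,M}\le1&&\text{for all }v,\\
&0\le x_j\le1,\quad y_{v,M}\ge0.
\end{aligned}
$$

**Observation 2** *The value of LP-SAP is at least the SAP optimum.*

*Proof* In a schedule, the requests whose intervals contain a given height have edge-disjoint paths. Their nonempty types at $v$ therefore form a pattern. Let $y_{v,M}$ be the measure of the heights at which this pattern is $M$, and let $x$ be the indicator vector of the schedule. ∎

### 3.2 Packing Requests in Boxes

Fix an optimal solution $(x,y)$ and a positive integer $\kappa$. Discard the requests with $x_j=0$, and call $d_jx_j$ the *mass* of $j$.

Decompose $T$ by deleting a centroid and recursing on the components. Let $T_z$ be the component in which vertex $z$ is chosen. Each vertex lies in at most $\Lambda=1+\lceil\log_2(m+1)\rceil$ of these components. The *center* of a request is the first vertex of its path to be chosen, so a request with center $z$ lies in $T_z$. A *group* consists of the requests with a given center and a given type at that center. Its total mass is at most 1.

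Consider a group with center $z$. Root $T_z$ at $z$ and order its vertices in preorder. If the type of the group is $\{e,e'\}$, the *first end* of a request is the endpoint reached through $e$, and the *second end* is the one reached through $e'$. If the type is $\{e\}$, the second end is $z$.

Sort the group by first end, and cut it into consecutive *chunks* of mass $1/\kappa$, splitting requests where necessary. Sort each chunk by second end, and cut it in the same way into *boxes* of mass $1/\kappa^2$. There are at most $\kappa$ chunks, each with at most $\kappa$ boxes. All boxes of the group, except possibly the last, have full mass.

The *footprint* of a box is the union of the paths of its requests. It is connected, since these paths share an edge. A box *meets* $v$ if its footprint has an edge incident on $v$. It is *regular at $v$* if it has full mass and all its requests have the same type at $v$.

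**Lemma 5** *At most $\Delta^2(\Delta+2)\Lambda\kappa$ boxes meet a given vertex $v$ and are not regular at $v$.*

*Proof* A box with center $z$ can meet $v$ only if $v\in T_z$. Hence at most $\Delta^2\Lambda$ groups have a box that meets $v$. Fix one of them. If $v=z$, all its requests have the same type at $v$.

Otherwise, the type of a request at $v$ is determined by its end on $v$'s side of $z$. In preorder this end may precede $v$, equal $v$, lie under one of at most $\Delta-1$ children of $v$, or follow the subtree of $v$. The type therefore changes at most $\Delta+1$ times along the preorder.

If the relevant end is the first, at most $\Delta+1$ chunks contain two types. If it is the second, each chunk has at most $\Delta+1$ boxes that contain two types. In either case at most $(\Delta+1)\kappa$ boxes contain two types. At most one further box lacks full mass. ∎

### 3.3 Scheduling Boxes in Layers

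Let $\chi=\kappa^2+2^{\Delta^2}+\Delta^2(\Delta+2)\Lambda\kappa$.

**Lemma 6** *The boxes can be colored with $\chi$ colors in polynomial time, so that boxes of equal color have edge-disjoint footprints.*

*Proof* We first color the boxes that meet one vertex $v$, considering only the edges at $v$. Reserve $\lceil\kappa^2y_{v,M}\rceil$ colors for each pattern $M$. At most $\kappa^2\sum_{M\ni\tau}y_{v,M}$ regular boxes have type $\tau$, so they can be given distinct colors reserved for patterns that contain $\tau$. Regular boxes of equal color then have disjoint types. Give each remaining box a color of its own. By Lemma 5, $\chi$ colors suffice.

The local colorings are combined in the usual way [19]. Root $T$ and visit its vertices from the top down. Suppose that a box meets the current vertex $v$ and is already colored. Its footprint is connected, so it contains the edge from $v$ to its parent. All such boxes have distinct colors, both in the coloring built so far and in the local coloring at $v$. We can therefore rename the local colors to agree with the earlier ones. ∎

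Fix $\varepsilon\in(0,1/4]$. Let $\kappa$ be the least positive integer with $\chi\le(1+\varepsilon)\kappa^2$, and let $\delta=\varepsilon/\kappa^2$. Then $\kappa=O(\Lambda)$ and $1/\kappa^2\le\varepsilon$.

> **Algorithm 1: Boxes**$(J,w)$
>
> 1. Solve LP-SAP and form the boxes.
> 2. Color the boxes using Lemma 6.
> 3. Assign whole requests to the boxes using Lemma 2, with $\beta=1/\kappa^2$.
> 4. Keep the $\lfloor\kappa^2/(1+\varepsilon)\rfloor$ colors of largest weight, and give each its own layer of length $(1+\varepsilon)/\kappa^2$.
> 5. Stack the requests of each kept box in the layer of its color.

**Lemma 7** *On a $\delta$-narrow instance, Algorithm Boxes returns in polynomial time a schedule of weight at least $(1-3\varepsilon)\mathrm{OPT}$.*

*Proof* In Line 3, $x_{jb}$ is the mass of $j$ in box $b$ divided by $d_j$. After rounding, each box has total demand at most $(1+\varepsilon)/\kappa^2$, and its requests lie within its footprint. The output is thus a schedule. The weight after Line 3 is at least OPT, by Observation 2. The fraction of it kept in Line 4 is at least

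$$\frac{\kappa^2/(1+\varepsilon)-1}{(1+\varepsilon)\kappa^2}\ge1-3\varepsilon.\qquad∎$$

*Proof of Theorem 1* Apply Lemma 7 to the $\delta$-narrow requests and Lemma 1 to the $\delta$-wide requests. As in [2], the heavier schedule has ratio at most $1+1/(1-3\varepsilon)$. Since $1/\delta=O(\log^2N)$, the running time is $N^{O(\log^4N)}$. Rescaling $\varepsilon$ completes the proof. ∎

## 4 Lower Bounds

In this section we prove Theorems 2 and 3. We first encode a CSP by wide requests. We then show how to add narrow requests that raise the optimum by almost 1 in the yes case, while leaving it at most about 1 in the no case.

The two constructions are linked by the following notion. A *gadget* is a SAP instance on a rooted tree of maximum degree at most 3, whose root has degree 1. The other leaves are its *ports*. Given a schedule and a port $z$, let $\lambda(z)$ be the largest load on the path from the root to $z$. A gadget with $p$ ports is *tame* if every schedule satisfies

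$$w(S)\le\frac1p\sum_z\lambda(z).$$

In particular, a tame gadget has optimum at most 1.

### 4.1 A Gadget of Wide Requests

Let $\Psi$ be a $(D,k)$-regular CSP with alphabet size $Q$, where $D\ge2$ and $k\ge4/\xi$. Put

$$B=D+1,\qquad d=\frac1{4B^3k},\qquad\gamma=\frac{\xi}{24B^3}.$$

**Lemma 8** *One can construct from $\Psi$, in polynomial time, a gadget $H$ with $2k$ ports and all demands at least $d$, such that:*

1. *if $\Psi$ is satisfiable, then $\mathrm{OPT}(H)\ge1+\gamma$;*
2. *if $\Psi$ is $\xi$-far, then $H$ is tame.*

The gadget enforces exact sums by pairs of requests that have complementary demands and meet end to end. This device goes back to Wiese's W[1]-hardness proof for unsplittable flow [20].

#### 4.1.1 The Construction

**Positions.** Number the constraints $1,\dots,Dk$. Partition them into $D$ perfect matchings, called *colors* $1,\dots,D$. If $e$ is the $r$th constraint of color $i$, counting from $r=0$, let

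$$b_e=i/B+(B+2r)d.$$

This is a multiple of $d$, and the intervals $[b_e,b_e+2d)$ are disjoint subsets of $[0,1)$.

Give the allowed pairs of each constraint distinct *labels* from $\{1,\dots,Q^2\}$. With $Z=BQ^2+1$, define

$$\mathrm{pos}(e,\ell)=b_e+d\,\ell\,Z^{-e}.$$

**Observation 3** *If $\sum_ea_eZ^{-e}$ is an integer, where the $a_e$ are integers with $|a_e|<Z$, then all the $a_e$ are zero.*

*Proof* Otherwise take the largest $e$ with $a_e\ne0$ and multiply by $Z^{e-1}$. It follows that $a_e/Z$ is an integer, a contradiction. ∎

**Options.** Let $u$ be a variable, and let $e_1,\dots,e_D$ be its constraints in order of color. We define options of classes $0,\dots,D$.

- For $0<i<D$, an option of class $i$ consists of a label $\ell$ of $e_i$ and a label $\ell'$ of $e_{i+1}$ that give $u$ the same value. Its *size* is $\mathrm{pos}(e_{i+1},\ell')-\mathrm{pos}(e_i,\ell)-d$.
- An option of class 0 is a label $\ell'$ of $e_1$. Its size is $\mathrm{pos}(e_1,\ell')$.
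- An option of class $D$ is a label $\ell$ of $e_D$. Its size is $1-\mathrm{pos}(e_D,\ell)-d$.

Every size is within $(B+2k)d$ of $1/B$.

**The tree.** The root has one child, which in turn has two children. These are the roots of two binary trees, whose leaves are the variables on the two sides of $\Psi$.

From each variable $u$ hangs a path that ends at a port. The path has $B+1$ special edges $c_0,\dots,c_B$, called *checkpoints*. Its first edge is $c_0$ and its last edge is $c_B$. The vertices between $c_i$ and $c_{i+1}$ are the options of class $i$, in order of non-increasing size from the top. If there is no such option, we use one dummy vertex.

**The requests.** Let $g=(2-Dd)/B$.

- For each option $o$ of $u$, of size $a$, there is a *near request* from $u$ to $o$ with demand $a$. There is also a *far request* from $o$ to the port of $u$ with demand $g-a$. The weight of each is the number of checkpoints on its path.
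- For each constraint $uv$ there is a *link* with demand $d$ and weight 1. It joins the lower end of $u$'s checkpoint $c_0$ to the lower end of $v$'s checkpoint $c_0$.
- A *blocker* of demand 1 uses only the edge at the root. Its weight is $W'-W+\xi k/4$, where $W=2kB(B+1)+Dk$ and $W'=6B^3k\ge W$.

Finally, all weights are divided by $W'$. The analysis uses the weights before this division.

The demand of a near or far request differs from $1/B$ by at most $(B+2k+1)d\le2Bkd=1/(2B^2)$. It therefore exceeds $1/(B+1)$, and an edge carries at most $B$ such requests. Hence the near and far requests of one variable contribute at most $B(B+1)$. All requests other than the blocker together contribute at most $W$.

#### 4.1.2 Proof of Lemma 8

**Satisfiable instances.** A satisfying assignment determines a label $\ell_e$ for each constraint $e$, and one option of each class for each variable. Schedule the blocker, and place the link of $e$ at height $\mathrm{pos}(e,\ell_e)$. The links have disjoint intervals.

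Fix a variable $u$, and let $h_i$ be the height of the link of $e_i$. The near requests of the chosen options exactly fill the $B$ gaps that the $D$ links leave on $c_0$. Stack the far requests of these options from height 0 in order of class. Their total demand is $Bg-(1-Dd)=1$, and they share no edge with a link.

The near request of class $i$ shares edges only with far requests of classes below $i$. For $i\ge1$, these far requests end at height

$$ig-\bigl(h_i-(i-1)d\bigr)<i/B<h_i,$$

because $g\le2/B$ and $h_i\ge i/B+Bd$. The near request starts at $h_i+d$, so the schedule is feasible. Every checkpoint carries $B$ near or far requests. The total weight is therefore $W'+\xi k/4=(1+\gamma)W'$.

**Far instances, without the blocker.** Write $\lambda(u)$ for the value of $\lambda$ at the port of $u$, and $\bar\lambda$ for its average over the $2k$ variables. A checkpoint of $u$ carries at most $(B+1)\lambda(u)$ near or far requests. These requests thus contribute at most $(B+1)^2\lambda(u)\le B^3\lambda(u)$.

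All links use both edges below the child of the root. Their number is therefore at most $\lambda(u)/d$ for every $u$. Altogether,

$$w(S)\le2kB^3\bar\lambda+4B^3k\bar\lambda=W'\bar\lambda.$$

**Far instances, with the blocker.** Now $\bar\lambda=1$. Let the other requests have weight $W-E$. It suffices to prove $E\ge\xi k/4$.

Call a variable *perfect* if all its $D$ links are scheduled and each of its checkpoints carries $B$ near or far requests. At most $2E$ variables are imperfect. We extract an assignment in three steps.

*Step 1: the checkpoint $c_0$ of a perfect variable has load exactly 1.*

Comparing $c_i$ with $c_{i+1}$ shows that equally many near and far requests of class $i$ are scheduled, say $n_i$ of each. Another $B-n_i$ requests run all the way from $c_i$ to $c_{i+1}$.

Order the near requests of class $i$ by their options from the top, and do the same for the far requests. The option of the $r$th near request cannot lie strictly below that of the $r$th far request. If it did, an edge between the two options would carry at least

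$$(n_i-r+1)+r+(B-n_i)=B+1$$

requests. Since sizes do not increase down the path, the demands of the $r$th near request and the $r$th far request add up to at least $g$.

There are $B$ such pairs in all, with total demand at least $Bg=2-Dd$. The far requests share $c_B$, so the near requests have total demand at least $1-Dd$. Together with the $D$ links they fill $c_0$ exactly.

*Step 2: a perfect variable has one near request of each class, and their options agree.*

By Step 1, the total near demand divided by $d$ is an integer. Modulo 1 it equals $\sum_{i=1}^Da_iZ^{-e_i}$. Here $a_i$ is the sum of the labels of $e_i$ in the scheduled near requests of class $i-1$, minus the corresponding sum for class $i$. Since $|a_i|\le BQ^2<Z$, Observation 3 gives $a_i=0$.

Labels are positive, so class $i-1$ occurs if and only if class $i$ does. There are $B$ near requests and $B$ classes, so each class occurs once. The equation $a_i=0$ now says that classes $i-1$ and $i$ use the same label $\ell^u(e_i)$. By the definition of an option, all these labels give $u$ the same value. Assign this value to $u$, and give the imperfect variables arbitrary values.

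*Step 3: at most $2D$ constraints between perfect variables are violated.*

Let $e=uv$ join two perfect variables, and let $h$ be the height of its link. Since the checkpoint $c_0$ of $u$ is full, $h$ is the total demand below the link on that edge. Hence

$$h/d\equiv\sum_{e'\ni u}s^u(e')\,\ell^u(e')\,Z^{-e'}\pmod1.$$

Here $s^u(e_i)\in\{-1,0,1\}$ is the indicator that the near request of class $i-1$ is below the link, minus the same indicator for class $i$. The corresponding congruence holds at $v$.

Subtract the two congruences and apply Observation 3. The variables $u$ and $v$ share only the constraint $e$. Thus $s^u(e')=0$ for $e'\ne e$, and

$$s^u(e)\,\ell^u(e)=s^v(e)\,\ell^v(e).$$

If $s^u(e)\ne0$, the two labels are equal and $e$ is satisfied. Otherwise all the signs at $u$ vanish, so either all near requests of $u$ lie below the link or none do. The interval of the link is then contained in $[1-Dd,1)$ or in $[0,Dd)$. All links share an edge, so this happens for at most $2D$ of them.

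The assignment therefore violates at most $2DE+2D$ constraints. Since $\Psi$ is $\xi$-far, $2DE+2D\ge\xi Dk$. Hence $E\ge\xi k/2-1\ge\xi k/4$. ∎

Lemmas 4 and 8 already show that, under PIH, $\delta$-wide instances cannot be approximated within $1+\gamma/2$ in time $f(\delta)N^{O(1)}$, for any function $f$. So the exponent in Lemma 1 must depend on $\delta$ even if a small error is allowed.

### 4.2 Adding Narrow Requests

Fix $\sigma>0$ and $\varepsilon\in(0,1/2]$, with $1/\varepsilon$ an integer. Put $K=\lceil2/(\sigma\varepsilon)\rceil$, and choose an integer

$$C\ge\max\{K/\varepsilon,\ \varepsilon^{-2}+2\}.$$

Let $R$ be a multiple of $1/\varepsilon$, and let $L=\varepsilon R$.

We are given a gadget $H$ with $p$ ports and all demands at least $\sigma$. We are also given an instance $(G,t,q)$ of $\mathrm{Dense}(C,R)$ with vertex set $U$. From these we construct a SAP instance $I(G,H)$.

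**The tree.** A *block* is a copy of the tree of $H$ with a *switch* attached at every port. The switch at $z$ is a binary tree rooted at $z$. Its leaves are identified with $U$, and the two subtrees of $z$ hold the two sides of $G$.

There is one block at level 1. For $i<L$, every leaf of a switch at level $i$ is the root of a block at level $i+1$. The leaves of the switches at level $L$ are the *terminals*. The resulting tree has maximum degree 3.

Let $\nu(z)$ be the fraction of all terminals that lie below port $z$. For a block $b$, let $\nu(b)$ be the fraction that lie below its root. A port of $b$ has $\nu(z)=\nu(b)/p$, and the values $\nu(z)$ sum to 1 on each level.

**The requests.** There are two kinds.

- Each block $b$ has a copy of the requests of $H$, with weights multiplied by $\nu(b)/L$. These are the *gadget requests*.
- Consider a port $z$, and let $n_z$ be the number of terminals at or below one leaf of its switch. For every edge $uv$ of $G$, every terminal at or below $u$, and every terminal at or below $v$, there is a request joining the two terminals. Its demand is $1/(qn_z^2)$, and its weight is its demand times $\nu(z)/L$. These are the *switch requests of $z$*.

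All switch requests of $z$ use both edges immediately below $z$. The construction time is a polynomial of absolute degree in $|H|$, $|G|$, and the number $(p|U|)^L$ of terminals.

**Lemma 9** *If $(G,t,q)$ is a yes-instance, then $\mathrm{OPT}(I(G,H))\ge(1-\varepsilon)(\mathrm{OPT}(H)+1)$.*

*Proof* Fix a set $X\subseteq U$ of $t$ vertices and $q$ edges inside it. Call a block *live* if it does not hang below a switch leaf that belongs to $X$, at any level. In each live block use an optimal schedule of $H$. At each of its ports, stack all switch requests of the $q$ chosen edges. Their total demand is exactly 1.

These switch requests use only their own switch and the subtrees below its leaves in $X$. Those subtrees contain no live block, so the schedule is feasible.

A live block $b$ contributes $(\mathrm{OPT}(H)+1)\nu(b)/L$. On level $i$, the values $\nu(b)$ of the live blocks sum to $(1-1/R)^{i-1}\ge1-L/R=1-\varepsilon$. Summing over the levels proves the lemma. ∎

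**Lemma 10** *If $(G,t,q)$ is a no-instance and $H$ is tame, then $\mathrm{OPT}(I(G,H))\le1+3\varepsilon$.*

*Proof* Fix a schedule. For a port $z$, compute $\lambda(z)$ within its own block, counting gadget requests only. By tameness, the gadget requests have total weight at most

$$\frac1L\sum_z\nu(z)\lambda(z).\tag{1}$$

Divide $[0,1)$ into $K$ equal layers, and fix a layer $Y$. An edge is *closed* if it is used by a scheduled gadget request whose interval contains $Y$. Let $A(z)$ be the set of terminals below $z$ that are joined to $z$ by a path with no closed edge. Call a port $z$

- *shielded* if a closed edge lies between $z$ and the root of its block;
- *rich* if $A(z)$ contains more than a $1/(\varepsilon L)$ fraction of the terminals below $z$.

We establish three facts.

*Few ports are both shielded and rich.* The sets $A(z)$ of shielded ports are pairwise disjoint. Indeed, if a shielded port $z'$ lies below $z$, a closed edge separates $z$ from all terminals below $z'$. Consequently,

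$$\sum_{z\text{ shielded and rich}}\nu(z)\le\varepsilon L.\tag{2}$$

*If $z$ is not rich, its switch requests cover length at most $1/C$ of $Y$.* For $u\in U$, let $f(u)$ be the fraction of the terminals at or below leaf $u$ that belong to $A(z)$. Then

$$\sum_uf(u)\le\frac{|U|}{\varepsilon L}=\frac t{\varepsilon^2}.$$

A scheduled switch request of $z$ whose interval meets $Y$ uses no closed edge, so both its ends lie in $A(z)$. The total demand of such requests is at most

$$\frac1q\sum_{uv\in E(G)}f(u)f(v).$$

Fix the values of $f$ on one side of $G$. The sum is then linear, with nonnegative coefficients, in the values on the other side. If these values total $\alpha$, we can replace them by the indicator of the $\lceil\alpha\rceil$ vertices with the largest coefficients without decreasing the sum. Doing this on each side in turn gives a set of at most $t/\varepsilon^2+2\le Ct$ vertices. This set spans at most $q/C$ edges, which proves the claim.

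*Each port $z$ is shielded in at least $K(\lambda(z)-\varepsilon)$ layers.* Take an edge that attains $\lambda(z)$. It carries at most $1/\sigma$ gadget requests. Their intervals are disjoint, and that of request $j$ contains at least $Kd_j-2$ layers. The edge is therefore closed in at least $K\lambda(z)-2/\sigma\ge K(\lambda(z)-\varepsilon)$ layers.

Now let $r(z)$ be the fraction of layers in which $z$ is both shielded and rich. The scheduled switch requests of $z$ have disjoint intervals. We bound their total demand by considering the layers where $z$ is unshielded, those where it is shielded and rich, and the rest. This gives the bound

$$\bigl(1-\lambda(z)+\varepsilon\bigr)+r(z)+K/C.$$

Multiply by $\nu(z)/L$ and sum over $z$. Averaging (2) over the layers gives $\sum_z\nu(z)r(z)\le\varepsilon L$, and we have $K/C\le\varepsilon$. The switch requests thus have weight at most

$$1+3\varepsilon-\frac1L\sum_z\nu(z)\lambda(z).$$

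Adding (1) completes the proof. ∎

### 4.3 Hardness for Narrow Instances

*Proof of Theorem 2* Let $\sigma=1/\lceil1/\delta\rceil$. Let $H$ be a single edge with $1/\sigma$ requests, each of demand and weight $\sigma$. This gadget is tame and has optimum 1.

Choose the parameters as in Sect. 4.2, with $R$ large enough for Lemma 3. Replace every edge of $G$ by $1/\sigma$ parallel edges, and multiply $q$ by $1/\sigma$. This preserves yes-instances and no-instances, and makes $I(G,H)$ a $\delta$-narrow instance.

Since $L$ is a constant, the reduction takes polynomial time. By Lemmas 9 and 10, it is NP-hard to distinguish optimum at least $2(1-\varepsilon)$ from optimum at most $1+3\varepsilon$. The ratio of these values tends to 2 as $\varepsilon\to0$. ∎

### 4.4 Hardness Above Ratio 2

Combining the two constructions separates a pair of yes-instances from a pair of no-instances. We cannot simply derive $G$ from $\Psi$, because $|G|$ is raised to a power that depends on the number of variables of $\Psi$. Instead we keep the two instances unrelated. The next lemma is a hybrid argument followed by the standard sampling of a minimax strategy [11]. It is the reason that circuits appear in our hypothesis.

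**Lemma 11** *For $i=1,2$, let $X_i$ be a finite set, partitioned into nonempty sets $X_i^+$ and $X_i^-$. Let $F:X_1\times X_2\to\{0,1\}$ equal 1 on $X_1^+\times X_2^+$ and 0 on $X_1^-\times X_2^-$. Then, for some $i$, the sets $X_i^+$ and $X_i^-$ are separated by a threshold on a sum of $O(\log|X_i|)$ functions, each obtained from $F$ by fixing the other argument.*

*Proof* For each $i$, consider the following zero-sum game. The maximizer picks one of these functions $f$ on $X_i$, the minimizer picks $(x^+,x^-)\in X_i^+\times X_i^-$, and the payoff is $f(x^+)-f(x^-)$.

Suppose that both games have value below $1/2$. Draw $(x_1^+,x_1^-)$ and $(x_2^+,x_2^-)$ independently from optimal strategies of the minimizers. Then

$$1=\mathbb E\bigl[F(x_1^+,x_2^+)-F(x_1^-,x_2^+)\bigr]+\mathbb E\bigl[F(x_1^-,x_2^+)-F(x_1^-,x_2^-)\bigr]<1,$$

a contradiction.

So in one of the games there is a distribution on $f$ with $\mathbb Ef(x^+)-\mathbb Ef(x^-)\ge1/2$ for all $x^+$ and $x^-$. By Hoeffding's inequality and a union bound, some sample of $O(\log|X_i|)$ functions estimates $\mathbb Ef(x)$ within $1/5$ for every $x\in X_i$. This sample gives the required sum. ∎

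*Proof of Theorem 3* Take $\xi_0$ from PIH, $D$ and $\xi$ from Lemma 4, and $\gamma$ from Sect. 4.1. Let $c=\gamma/2$, and fix $\varepsilon$, with $1/\varepsilon$ an integer, such that

$$(1-\varepsilon)(2+\gamma)>(2+c)(1+3\varepsilon).\tag{3}$$

Suppose that $\mathcal A$ is a polynomial time $(2+c)$-approximation algorithm. If it is randomized, we repeat it, keep the best schedule, and fix coins that work for all inputs of a given length. In either case $\mathcal A$ is computed by circuits of polynomial size.

Consider any fixed $k_0$. Lemmas 4 and 8 turn a CSP $\Psi$ with $k_0$ variables into a gadget $H_\Psi$. Its number of ports is bounded in terms of $k_0$, and its demands are at least some constant $\sigma=\sigma(k_0)$. Choose the constants $K,C,R,L$ of Sect. 4.2 so that Lemma 3 applies. That lemma maps each formula $\varphi$ to an instance $G_\varphi$ of $\mathrm{Dense}(C,R)$.

Let $F(\varphi,\Psi)=1$ if $\mathcal A$ returns weight greater than $1+3\varepsilon$ on $I(G_\varphi,H_\Psi)$, and let $F(\varphi,\Psi)=0$ otherwise.

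- If $\varphi$ and $\Psi$ are both satisfiable, then $F=1$, by Lemmas 8 and 9 and (3).
- If $\varphi$ is unsatisfiable and $\Psi$ is $\xi_0$-far, then $F=0$, by Lemmas 8 and 10.

Let $\varphi$ have length $s$. There is an integer $b=b(k_0)\ge1$ such that, for large $s$, the time to construct $G_\varphi$ and the number of terminals are both at most $s^b$. Let $\Psi$ have alphabet size $Q=s^b$. For large $s$, the function $F$ then has a circuit of size $Q^{a'}$, where $a'$ depends on $\mathcal A$ but not on $k_0$.

Both $\varphi$ and $\Psi$ are described by at most $Q^3$ bits when $s$ is large. Lemma 11 therefore gives an exponent $a$, again independent of $k_0$, with the following property. For every large $s$, some circuit of size $Q^a$ either

1. distinguishes satisfiable from $\xi_0$-far CSPs with $k_0$ variables and alphabet size $Q$, or
2. decides satisfiability of formulas of length $s$.

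Now take the $k_0$ that PIH provides for this $a$. The first alternative fails for all large $s$. Since $Q^a=s^{ab}$, the second also fails for all large $s$, by Observation 1. This contradiction proves the theorem. ∎

## Appendix: Normal Forms of the Hypotheses

*Proof of Lemma 3* Apply SSEH with $\eta=1/(72C^3)$. Let the given multigraph be $\rho$-regular on $V$, and put $t_0=\mu|V|$. We may assume $t_0\ge2$, since otherwise $|V|$ is bounded.

Let $G$ be the bipartite double cover, with vertex set $V\times\{0,1\}$. Set $t=2t_0$ and $q=\lceil\rho t_0/2\rceil$. If $X\subseteq V$ has size $t_0$ and expansion $\phi$, then $X\times\{0,1\}$ spans $(1-\phi)\rho t_0$ edges. In the yes case this is at least $q$ for some $X$.

In the no case, take at most $Ct$ vertices of $G$ and project them to $V$. Split the projection into at most $6C$ parts, each of size at most $\lfloor t_0/2\rfloor$. Any two parts lie in a common set of size $t_0$, whose double spans at most $\eta\rho t_0$ edges. The chosen vertices therefore span at most $36C^2\eta\rho t_0\le q/C$ edges.

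Finally, $G$ has $t/\mu$ vertices. For any integer $R\ge1/\mu$ we add isolated vertices to reach $Rt$. ∎

*Proof of Lemma 4* We start with the expander replacement of Papadimitriou and Yannakakis [16], in the form given by Dinur [8, Sect. 4]. In polynomial time it turns a CSP with $M$ constraints into a regular constraint multigraph over the same alphabet. The result has at most $2M$ variables, and its degree is an absolute constant $D\ge2$. Satisfiability is preserved, and the minimum fraction of violated constraints falls by at most an absolute constant factor.

Next, replace every constraint by a new variable whose value is a pair. Join it once to each variable of the constraint. The new constraint requires the pair to be a satisfying assignment of the old constraint and to agree with that variable. The gap falls by a factor of at most 2. The graph is now simple and bipartite, with degrees between 1 and $D$.

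Then repeat the following step $D-1$ times. Take two copies of the instance and exchange the sides of the second copy. Join each variable of degree below $D$ to its twin by a constraint that allows all pairs. The final graph is simple, bipartite and $D$-regular. At least a $1/D$ fraction of its constraints belong to copies of the instance we had before these steps, so the gap falls by a factor of at most $D$.

Let $\xi$ be a positive rational lower bound on the resulting gap. Taking disjoint copies makes $k\ge4/\xi$. ∎

## References

1. Bansal, N., Chakrabarti, A., Epstein, A., Schieber, B.: A quasi-PTAS for unsplittable flow on line graphs. In: 38th ACM Symposium on Theory of Computing (2006)
2. Bar-Yehuda, R., Beder, M., Cohen, Y., Rawitz, D.: Resource allocation in bounded degree trees. Algorithmica 54 (2009)
3. Bar-Yehuda, R., Beder, M., Rawitz, D.: A constant factor approximation algorithm for the storage allocation problem. Algorithmica 77 (2017)
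4. Bermond, J.-C., Moataz, F.Z.: On spectrum assignment in elastic optical tree-networks. Discrete Appl. Math. 257 (2019)
5. Buchsbaum, A.L., Karloff, H., Kenyon, C., Reingold, N., Thorup, M.: OPT versus LOAD in dynamic storage allocation. SIAM J. Comput. 33 (2004)
6. Caragiannis, I., Kaklamanis, C.: Approximate path coloring with applications to wavelength assignment in WDM optical networks. In: 21st Symposium on Theoretical Aspects of Computer Science (2004)
7. Chekuri, C., Khanna, S.: A polynomial time approximation scheme for the multiple knapsack problem. SIAM J. Comput. 35 (2005)
8. Dinur, I.: The PCP theorem by gap amplification. J. ACM 54 (2007)
9. Grandoni, F., Mömke, T., Wiese, A.: A PTAS for unsplittable flow on a path. In: 54th ACM Symposium on Theory of Computing (2022)
10. Guruswami, V., Lin, B., Ren, X., Sun, Y., Wu, K.: Parameterized Inapproximability Hypothesis under ETH. In: 56th ACM Symposium on Theory of Computing (2024). arXiv:2311.16587
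11. Lipton, R.J., Young, N.E.: Simple strategies for large zero-sum games with applications to complexity theory. In: 26th ACM Symposium on Theory of Computing (1994)
12. Lokshtanov, D., Ramanujan, M.S., Saurabh, S., Zehavi, M.: Parameterized complexity and approximability of directed odd cycle transversal. In: 31st ACM-SIAM Symposium on Discrete Algorithms (2020)
13. MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)
14. Mömke, T., Wiese, A.: A (2+ε)-approximation algorithm for the storage allocation problem. In: 42nd International Colloquium on Automata, Languages and Programming (2015)
15. Mömke, T., Wiese, A.: Breaking the barrier of 2 for the storage allocation problem. In: 47th International Colloquium on Automata, Languages and Programming (2020). arXiv:1911.10871
16. Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. 43 (1991)
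17. Raghavendra, P., Steurer, D.: Graph expansion and the Unique Games Conjecture. In: 42nd ACM Symposium on Theory of Computing (2010)
18. Shmoys, D.B., Tardos, É.: An approximation algorithm for the generalized assignment problem. Math. Program. 62 (1993)
19. Tarjan, R.E.: Decomposition by clique separators. Discrete Math. 55 (1985)
20. Wiese, A.: A (1+ε)-approximation for unsplittable flow on a path in fixed-parameter running time. In: 44th International Colloquium on Automata, Languages and Programming (2017)
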